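# A short convergence proof for inertial subgradient extragradient algorithms with line search

Claude

*Autonomous unpublished manuscript*

**Abstract** Thong and Hieu introduced two inertial subgradient extragradient algorithms with line search in a real Hilbert space. The algorithms seek a point that solves a monotone Lipschitz variational inequality and is fixed by a quasi-nonexpansive mapping $T$, with $I-T$ demiclosed at zero. We give a short proof that both converge weakly to such a point whenever one exists. The inertial term is controlled by one decreasing quantity that is nonnegative by definition, so no auxiliary recursion or summation is needed. The proof allows arbitrary inertial parameters in $[0,\alpha]$ with $\alpha<1/3$. The relaxation parameters are bounded away from zero and are at most $1/2$ in the first algorithm and $3/4$ in the second. Neither sequence has to be monotone. For the first algorithm, an example shows that $1/3$ cannot be replaced by a larger number.

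**Keywords** Subgradient extragradient method · Inertial method · Variational inequality problem · Fixed point problem · Lyapunov function

**Mathematics Subject Classification (2010)** 47H09 · 47H10 · 47J20 · 47J25

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A,T:H\to H$. Write
$$VI(C,A)=\{p\in C:\langle Ap,x-p\rangle\ge0\ \ \forall x\in C\},\qquad Fix(T)=\{p\in H:Tp=p\}.$$
We are concerned with finding a point of $\Omega:=Fix(T)\cap VI(C,A)$. We assume that $\Omega\neq\emptyset$, that $A$ is monotone and Lipschitz continuous, and that $T$ is quasi-nonexpansive with $I-T$ demiclosed at zero.

Korpelevich's extragradient method [8] solves the variational inequality using two projections onto $C$ per iteration. Nadezhkina and Takahashi [12] combined it with a Mann step [9] to find points of $\Omega$ for nonexpansive $T$. In the subgradient extragradient method of Censor, Gibali and Reich [4], the second projection is onto a half-space.

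Inertial methods take each step from the extrapolated point
$$w_n=x_n+\alpha_n(x_n-x_{n-1}).$$
Alvarez and Attouch [1] proved weak convergence of the inertial proximal method for nondecreasing $\alpha_n\in[0,\alpha]$ with $\alpha<1/3$. Thong and Hieu [14] combined inertia, the subgradient extragradient step, a line search and a Mann step in Algorithms 1 and 2 below. Their main result [14, Theorem 3.1] is that Algorithm 1 converges weakly to a point of $\Omega$ if $\{\alpha_n\}\subset[0,1/4]$ is nondecreasing and the relaxation parameters satisfy $0<\beta\le\beta_n\le1/2$. Their Theorem 3.2 gives the same conclusion for Algorithm 2 if $0\le\alpha_n\le\alpha<1/3$, $0<\beta\le\beta_n\le3/4$, and both sequences are nondecreasing.

The argument in [14] follows [1] and handles the inertial term in four stages. For $p\in\Omega$:

1. The monotonicity of $\{\alpha_n\}$ is used to show that $\Gamma_n=\|x_n-p\|^2-\alpha_n\|x_{n-1}-p\|^2+2\alpha_n\|x_n-x_{n-1}\|^2$ decreases.
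2. A recursion is solved to bound $\Gamma_n$ from below.
3. Summation gives $\sum\|x_n-x_{n-1}\|^2<\infty$.
4. A separate lemma on real sequences, proved by another summation, shows that $\|x_n-p\|$ converges.

Alves and Marcavillaca [2, Theorems 2.4 and 2.5] use the same stages. The most economical treatment we know is that of Maulén, Fierro and Peypouquet [10, Lemma 2 and Theorem 4] for families of quasi-nonexpansive operators. It replaces stage 2 by an argument by contradiction and keeps the other three. Cortild and Peypouquet [5] extend that analysis to a scheme containing both of the Mann steps used here, again under a monotonicity hypothesis on the parameters. Other parameter conditions are studied in [3, 6].

In this paper, the four stages are replaced by the single estimate (6) in Lemma 3.3. We write the Alvarez–Attouch function in terms of $x_n-p$ and $x_n-x_{n-1}$, and replace its cross term by the positive part of that term. The resulting function still decreases, is visibly nonnegative, and has the same limit as a fixed multiple of $\|x_n-p\|^2$. This gives both theorems of [14], with the monotonicity assumptions removed and with $\alpha\le1/4$ relaxed to $\alpha<1/3$. The extragradient estimate and the identification of weak cluster points are the standard arguments of [4, 8, 11], and we prove them in full.

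Section 2 fixes terminology and states the two classical lemmas that we quote. Section 3 proves the convergence theorems, and Section 4 gives the example concerning $1/3$.

## 2 Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $P_K$ for the metric projection onto a nonempty closed convex set $K$. Such a set is weakly closed.

**Definition 2.1** Let $A,T:H\to H$.

- $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$.
- $A$ is *$L$-Lipschitz continuous*, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$.
- $T$ is *quasi-nonexpansive* if $Fix(T)\ne\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in Fix(T)$.
- $I-T$ is *demiclosed at zero* if $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$ imply $Tu=u$.

**Lemma 2.1** ([7]) *If $K\subset H$ is nonempty, closed and convex, then $\langle x-P_Kx,P_Kx-y\rangle\ge0$ for all $x\in H$ and $y\in K$.*

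**Lemma 2.2** (Opial [13]) *Let $S\subset H$ be nonempty. Suppose that $\lim_n\|x_n-p\|$ exists for every $p\in S$ and that every weak sequential cluster point of $\{x_n\}$ lies in $S$. Then $\{x_n\}$ converges weakly to a point of $S$.*

## 3 Main results

Throughout this section, $A$ is monotone and $L$-Lipschitz continuous on $H$, $T$ is quasi-nonexpansive, $I-T$ is demiclosed at zero, and $\Omega\ne\emptyset$. The first algorithm of [14] is as follows.

---

**Algorithm 1**

**Initialization:** Choose $\gamma>0$, $l,\mu\in(0,1)$ and $x_0,x_1\in H$. For $n\ge1$, perform the following steps.

**Step 1.** Put $w_n=x_n+\alpha_n(x_n-x_{n-1})$. Let $\tau_n$ be the largest $\tau\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y=P_C(w_n-\tau Aw_n)$ satisfies
$$\tau\|Aw_n-Ay\|\le\mu\|w_n-y\|.\tag{1}$$
Put $y_n=P_C(w_n-\tau_nAw_n)$.

**Step 2.** Put $z_n=P_{H_n}(w_n-\tau_nAy_n)$, where
$$H_n=\{x\in H:\langle w_n-\tau_nAw_n-y_n,\,y_n-x\rangle\ge0\}.$$

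**Step 3.** Put $x_{n+1}=(1-\beta_n)w_n+\beta_nTz_n$.

---

By Lemma 2.1, $C\subset H_n$. Every $\tau\le\mu/L$ satisfies (1). Hence $\tau_n$ exists, and either $\tau_n=\gamma$ or $\tau_n/l>\mu/L$. In both cases
$$\tau_n\ge\min\{\gamma,\mu l/L\}>0.\tag{2}$$

The next two lemmas depend only on Steps 1 and 2.

**Lemma 3.1** *For every $p\in\Omega$ and $n\ge1$,*
$$\|Tz_n-p\|^2\le\|w_n-p\|^2-(1-\mu)\big(\|w_n-y_n\|^2+\|y_n-z_n\|^2\big).\tag{3}$$

*Proof* Omit the index $n$ from $w_n,y_n,z_n,\tau_n$. We have
$$\langle w-\tau Ay-z,z-p\rangle\ge0,\qquad\langle w-\tau Aw-y,y-z\rangle\ge0,\qquad\tau\langle Ay,y-p\rangle\ge0.$$
The first inequality is Lemma 2.1, since $p\in H_n$. The second says that $z\in H_n$. The third holds because $\langle Ay,y-p\rangle\ge\langle Ap,y-p\rangle\ge0$. Adding them and using (1) gives
$$2\langle w-z,z-p\rangle+2\langle w-y,y-z\rangle\ge2\tau\langle Aw-Ay,y-z\rangle\ge-\mu\big(\|w-y\|^2+\|y-z\|^2\big).$$
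The left side equals $\|w-p\|^2-\|z-p\|^2-\|w-y\|^2-\|y-z\|^2$. Since $\|Tz-p\|\le\|z-p\|$, (3) follows. □

**Lemma 3.2** *If $\{w_n\}$ is bounded and $Tz_n-w_n\to0$, then every weak sequential cluster point of $\{w_n\}$ lies in $\Omega$.*

*Proof* Fix $p\in\Omega$. The hypotheses give $\|w_n-p\|^2-\|Tz_n-p\|^2\to0$. By (3), $w_n-y_n\to0$ and $y_n-z_n\to0$, and so $Tz_n-z_n\to0$. Suppose that $w_{n_k}\rightharpoonup q$. Then $z_{n_k}\rightharpoonup q$ and $y_{n_k}\rightharpoonup q$, so $q\in Fix(T)\cap C$.

For $x\in C$, monotonicity and $x\in H_n$ give
$$\langle Ax,x-y_n\rangle\ge\langle Ay_n,x-y_n\rangle\ge\Big\langle Ay_n-Aw_n+\frac{w_n-y_n}{\tau_n},\,x-y_n\Big\rangle.$$
The right side tends to $0$ by (2) and Lipschitz continuity. Thus $\langle Ax,x-q\rangle\ge0$ for all $x\in C$. Following Minty [11], replace $x$ by $q+t(x-q)$ with $t\in(0,1]$, divide by $t$, and let $t\to0$. This gives $\langle Aq,x-q\rangle\ge0$, so $q\in VI(C,A)$. □

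We turn to the inertial term. Given a sequence $\{x_n\}_{n\ge0}$ and a point $p$ in $H$, write
$$d_n=x_n-x_{n-1},\qquad s_n=\max\{0,\,2\langle x_n-p,d_n\rangle\}\qquad(n\ge1).$$

**Lemma 3.3** *Let $a,b,c\ge0$ satisfy $a+b+c<1$, and suppose that*
$$2\langle x_{n+1}-p,d_{n+1}\rangle\le a\,s_n+b\|d_n\|^2+c\|d_{n+1}\|^2\qquad\forall n\ge1.\tag{4}$$
*Then $d_n\to0$ and $\lim_n\|x_n-p\|$ exists.*

*Proof* The right side of (4) is nonnegative, so it is also an upper bound for $s_{n+1}$. Moreover,
$$\|x_{n+1}-p\|^2-\|x_n-p\|^2=2\langle x_{n+1}-p,d_{n+1}\rangle-\|d_{n+1}\|^2\le s_{n+1}-\|d_{n+1}\|^2.$$
Therefore the nonnegative numbers
$$E_n=(1-a)\|x_n-p\|^2+a\,s_n+b\|d_n\|^2\tag{5}$$
satisfy
$$E_{n+1}-E_n\le s_{n+1}-a\,s_n-b\|d_n\|^2-(1-a-b)\|d_{n+1}\|^2\le-(1-a-b-c)\|d_{n+1}\|^2.\tag{6}$$
Thus $\{E_n\}$ converges and $d_n\to0$. By (5), $\{x_n\}$ is bounded, so $s_n\to0$. Hence $(1-a)\|x_n-p\|^2\to\lim_nE_n$. □

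**Theorem 3.1** *Under the standing assumptions of this section, let $0\le\alpha_n\le\alpha<\frac13$ and $0<\beta\le\beta_n\le\frac12$ for all $n$. Then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $Fix(T)\cap VI(C,A)$.*

*Proof* Let $p\in\Omega$. The point
$$2x_{n+1}-w_n=(1-2\beta_n)w_n+2\beta_nTz_n$$
is a convex combination of $w_n$ and $Tz_n$. By (3), it is no farther from $p$ than $w_n$ is. That is,
$$4\langle x_{n+1}-p,x_{n+1}-w_n\rangle=\|2x_{n+1}-w_n-p\|^2-\|w_n-p\|^2\le0.$$
Since $x_{n+1}-w_n=d_{n+1}-\alpha_nd_n$, it follows that
$$
\begin{aligned}
2\langle x_{n+1}-p,d_{n+1}\rangle&\le2\alpha_n\langle x_{n+1}-p,d_n\rangle\\
&=\alpha_n\big(2\langle x_n-p,d_n\rangle+2\langle d_{n+1},d_n\rangle\big)\\
&\le\alpha\big(s_n+\|d_n\|^2+\|d_{n+1}\|^2\big).
\end{aligned}
$$
This is (4) with $a=b=c=\alpha$. By Lemma 3.3, $d_n\to0$ and $\lim_n\|x_n-p\|$ exists for every $p\in\Omega$. In particular, $\{x_n\}$ is bounded, $w_n-x_n\to0$, and
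$$Tz_n-w_n=\beta_n^{-1}(d_{n+1}-\alpha_nd_n)\to0.$$
By Lemma 3.2, every weak sequential cluster point of $\{x_n\}$ lies in $\Omega$. Lemma 2.2 completes the proof. □

The second algorithm of [14] differs only in its last step.

---

**Algorithm 2**

The initialization and Steps 1 and 2 are those of Algorithm 1.

**Step 3.** Put $x_{n+1}=(1-\beta_n)x_n+\beta_nTz_n$.

---

**Theorem 3.2** *Under the standing assumptions of this section, let $0\le\alpha_n\le\alpha<\frac13$ and $0<\beta\le\beta_n\le\frac34$ for all $n$. Then the sequence $\{x_n\}$ of Algorithm 2 converges weakly to a point of $Fix(T)\cap VI(C,A)$.*

*Proof* Let $p\in\Omega$. Now $Tz_n=x_n+\beta_n^{-1}d_{n+1}$ and $w_n=x_n+\alpha_nd_n$. Expanding the inequality $\|Tz_n-p\|^2\le\|w_n-p\|^2$ from (3) gives
$$2\beta_n^{-1}\langle x_n-p,d_{n+1}\rangle+\beta_n^{-2}\|d_{n+1}\|^2\le\alpha s_n+\alpha^2\|d_n\|^2.$$
Multiply by $\beta_n$ and substitute $x_n=x_{n+1}-d_{n+1}$ on the left to obtain
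$$
\begin{aligned}
2\langle x_{n+1}-p,d_{n+1}\rangle&\le\beta_n\big(\alpha s_n+\alpha^2\|d_n\|^2\big)+(2-\beta_n^{-1})\|d_{n+1}\|^2\\
&\le\tfrac34\alpha\,s_n+\tfrac34\alpha^2\|d_n\|^2+\tfrac23\|d_{n+1}\|^2.
\end{aligned}
$$
The three coefficients have sum less than $\frac14+\frac1{12}+\frac23=1$. By Lemma 3.3, $d_n\to0$ and $\lim_n\|x_n-p\|$ exists for every $p\in\Omega$. Hence $\{x_n\}$ is bounded, $w_n-x_n\to0$, and $Tz_n-w_n=\beta_n^{-1}d_{n+1}-\alpha_nd_n\to0$. Lemmas 3.2 and 2.2 give the conclusion. □

*Remark 3.1* For constant $\alpha_n=\alpha$, the function of [1, 14] recalled in the introduction is
$$\Gamma_n=(1-\alpha)\|x_n-p\|^2+2\alpha\langle x_n-p,d_n\rangle+\alpha\|d_n\|^2.$$
So (5), with $a=b=\alpha$, is this function with its cross term truncated at zero. Truncation makes a lower bound automatic. It also lets us replace $\alpha_n$ by its upper bound $\alpha$, which is why monotonicity of the parameters is not needed. The use of positive parts goes back to [1]. There, as in [10], they are applied to $\|x_n-p\|^2-\|x_{n-1}-p\|^2$ in a separate argument, once square summability of the steps is available. Here the positive part is built into the Lyapunov function.

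## 4 An example

Plane rotations are used in [5, Section 3.2] to test parameter conditions numerically. The following exact calculation shows that Theorem 3.1 fails if $1/3$ is replaced by any larger number.

*Example 1* Let $H=C=\mathbb C$, regarded as a real Hilbert space, and let $A=0$. Then $y_n=z_n=w_n$. Take $\alpha_n=\alpha\in(\frac13,1)$ and $\beta_n=\frac12$. Choose $\varphi$ with $\cos\varphi=\frac{1-\alpha}{2\alpha}\in(0,1)$, and put
$$\zeta=e^{i\varphi}\neq1,\qquad\eta=1+\alpha-\alpha\bar\zeta\neq0.$$
Then
$$\operatorname{Re}(\eta\bar\zeta)=(1+\alpha)\cos\varphi-\alpha\cos2\varphi=1+(1-\cos\varphi)(2\alpha\cos\varphi+\alpha-1)=1,$$
so $|2\zeta-\eta|=|\eta|$. Thus $Tx=\eta^{-1}(2\zeta-\eta)x$ is a rotation, $0\in\Omega$, and the standing assumptions of Section 3 hold.

Start Algorithm 1 from $x_0=1$ and $x_1=\zeta$. If $x_{n-1}=\zeta^{n-1}$ and $x_n=\zeta^n$, then $w_n=\eta\zeta^n$ and $x_{n+1}=\frac12(w_n+Tw_n)=\zeta^{n+1}$. Hence $x_n=\zeta^n$ for all $n$, and the sequence does not converge.

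## 5 Conclusions

Both convergence theorems of Thong and Hieu follow from the classical extragradient arguments and the single descent estimate (6). Under their assumptions on $A$, $T$ and $\Omega$, and with their bounds on $\beta_n$, the inertial parameters may be chosen freely in $[0,\alpha]$ for any $\alpha<1/3$. Neither parameter sequence needs to be monotone. For Algorithm 1, the constant $1/3$ cannot be increased over the stated range of $\beta_n$.

## References

1. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
2. Alves, M.M., Marcavillaca, R.T.: On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects. arXiv:1812.02138 (2018)
3. Attouch, H., Cabot, A.: Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math. Program. **184**, 243–287 (2020)
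4. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
5. Cortild, D., Peypouquet, J.: Krasnoselskii–Mann iterations: inertia, perturbations and approximation. J. Optim. Theory Appl. (2025). https://doi.org/10.1007/s10957-024-02600-5
6. Dong, Y.: New inertial factors of the Krasnosel'skiĭ–Mann iteration. Optimization Online, preprint 7191 (2019)
7. Goebel, K., Reich, S.: Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings. Marcel Dekker, New York (1984)
8. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
9. Mann, W.R.: Mean value methods in iteration. Proc. Amer. Math. Soc. **4**, 506–510 (1953)
10. Maulén, J.J., Fierro, I., Peypouquet, J.: Inertial Krasnoselskii–Mann iterations. arXiv:2210.03791 (version of August 2023)
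11. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
12. Nadezhkina, N., Takahashi, W.: Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings. J. Optim. Theory Appl. **128**, 191–201 (2006)
13. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Amer. Math. Soc. **73**, 591–597 (1967)
14. Thong, D.V., Hieu, D.V.: Inertial subgradient extragradient algorithms with line-search process for solving variational inequality problems and fixed point problems. Numer. Algorithms **80**, 1283–1307 (2019)
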